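# THE COVARIANCE OF ISOTONIC REGRESSION AND THE ORDER OF SMOOTHING AND ISOTONISATION

Claude

*Autonomous unpublished manuscript*

Near a point of positive slope, the error of isotonic regression is described by a stationary process derived from Brownian motion plus a parabola. We find the spectral density of this process in closed form, through single integrals of the Airy function. For an equidistant design, a twice continuously differentiable regression function and i.i.d. errors with exponential moments, this gives the asymptotic variance of the smoothed isotonic fit for all bandwidths that tend to zero no faster than $n^{-1/3}$. It also determines the five universal constants that Mammen (1991) estimated by simulation. In particular, the constant that decides whether to smooth or to isotonise first, for a Lipschitz kernel with optimal bandwidth, is exactly $5/3$.

*AMS subject classifications.* Primary 62G08; secondary 62G20, 60J65.
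*Key words and phrases.* Isotonic regression, kernel estimator, Airy function, Chernoff distribution.

## 0. Introduction

A smooth monotone regression function can be estimated by isotonising the data and then applying a kernel $K$, which gives $m_{IS}$ [Mukerjee (1988)]. The opposite order gives $m_{SI}$. Mammen (1991) showed that for bandwidths of order $n^{-1/5}$ the two estimates agree to first order, and that the next terms involve five universal constants $c_1,\dots,c_5$. For a continuous kernel with optimal bandwidth, the better order is found by comparing
$$R(K)=\frac{\int K^2}{\int u^2K(u)\,du\,\int K'^2}$$
with $(2c_2-c_1)/c_3$. His simulations put this threshold between $0.62$ and $1.07$. They also indicated that $c_1<2c_2$ and $c_4<2c_5$.

First order equivalence has since been extended to many models; see Durot and Lopuhaä (2014) and Lopuhaä and Musta (2019). For bandwidths of order $n^{-1/3}$, van der Vaart and van der Laan (2003) and Anevski and Hössjer (2006) describe limits of smooth monotone estimates as functionals of Brownian motion. The bias of isotonic regression is bounded in Banerjee, Durot and Sen (2019) and in Dai, Song, Barber and Raskutti (2020). To our knowledge the constants have remained unknown. They depend on the correlation between values of the isotonic fit at different points, so Chernoff's limit law at one point does not suffice to derive them.

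We compute this correlation exactly (Theorem 1). One formula then gives the variance of $m_{IS}$, from bandwidths at which isotonisation matters in first order to those at which it is a small correction (Theorem 2). Expanding the formula gives all five constants in terms of two moments of Chernoff's distribution (Theorem 3). We find $c_2=c_3=3c_1$, so the threshold is $5/3$. The method also evaluates three variance constants from the global theory of isotonic estimates (Theorem 4).

Our starting point is Groeneboom's (1989) Markov description of the inverse of the slope process. The same object occurs in Burgers turbulence. There Frachebourg and Martin (2000) obtained its joint densities, Le Doussal (2010) the covariance of the inverse process, and Valageas (2009) integral representations for the laws of increments of both processes. The role of the Riccati equation for $\mathrm{Ai}'/\mathrm{Ai}$ was pointed out by Menon and Srinivasan (2010). The new step here is to factor the Fourier transform of Groeneboom's generator into two first order operators and to solve the relevant resolvent equation by quadrature. Exchanging such factors is the classical commutation method [Deift (1978)]. We reduce Airy integrals by partial integration as in Janson (2013).

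## 1. Assumptions

We observe $Y_i=m(x_i)+\varepsilon_i$ at $x_i=i/n$, $|i|\le n$, and estimate $m(0)$. The conditions are as follows.

(1.1) The $\varepsilon_i$ are i.i.d. with mean $0$ and variance $\sigma^2>0$, and $Ee^{t\varepsilon_i}<\infty$ for $t$ near $0$.

(1.2) $m$ is nondecreasing and twice continuously differentiable on $[-1,1]$, and $m'(0)>0$.

(1.3) $K$ is a symmetric probability density vanishing outside $[-1,1]$. It is the sum of a Lipschitz function and a step function with finitely many jumps $\Delta_j$, possibly none.

(1.4) The bandwidth $h=h_n$ satisfies $h\to0$ and $\liminf n^{1/3}h>0$.

We write $K_h=K(\cdot/h)/h$, $\hat f(k)=\int e^{ikx}f(x)\,dx$, and
$$\gamma=\Big(\frac{\sigma^2}{n\,m'(0)^2}\Big)^{1/3},\qquad \ell=2^{1/3}\gamma .$$

## 2. The estimates and the limit process

Let $(Y_i^*)$ be the nondecreasing least squares fit to $(Y_i)$, and put
$$m_S(x)=\frac1n\sum_iK_h(x-x_i)Y_i,\qquad m_{IS}(x)=\frac1n\sum_iK_h(x-x_i)Y_i^* .$$
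The estimate $m_{SI}$ is the right derivative of the greatest convex minorant of $\int_0^xm_S$ on $[-1,1]$.

Let $W$ be standard two-sided Brownian motion, $B=\sqrt2\,W$ and $S(x)=B(x)+x^2$. With $S^c$ the greatest convex minorant of $S$, define the stationary processes
$$\eta(x)=(S^c)'(x)-2x,\qquad D(x)=S(x)-S^c(x).$$
Thus $\eta$ is the error of isotonic regression in a white noise model. Let $Z=\arg\min\{W(x)+x^2\}$ have Chernoff's distribution, and put $\mu_j=2^{j/3}EZ^j$.

The zeros $0>a_1>a_2>\cdots$ of the Airy function are real, so $\log\mathrm{Ai}$ is analytic on $\operatorname{Re}z>a_1$. Put $v=-\mathrm{Ai}'/\mathrm{Ai}$ and
$$\langle F\rangle=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{F(z)}{\mathrm{Ai}(z)^2}\,dz,\qquad L_\lambda(z)=\log\mathrm{Ai}(z+\lambda)-\log\mathrm{Ai}(z).$$
For $\operatorname{Re}\lambda>a_1$ let
$$\Psi(\lambda)=\langle L_\lambda^2\rangle-\langle L_\lambda\rangle^2,\qquad \Xi(\lambda)=\langle v(\cdot+\lambda)\rangle .$$
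Finally, for real $k\ne0$, let
$$s(k)=-\frac4{k^3}\operatorname{Im}\Psi(ik),\qquad \tau(k)=\frac4{k^2}\operatorname{Re}\Xi(ik).\tag{2.1}$$
Both functions are bounded and tend to $1$ at the origin (Lemma 2).

## 3. Results

**THEOREM 1.** (i) *For all $x$,*
$$\operatorname{cov}(\eta(0),\eta(x))=\frac1\pi\int_{-\infty}^\infty s(k)\cos kx\,dk .$$
*For $\lambda>0$,*
$$\int_0^\infty e^{-\lambda x}\operatorname{cov}(\eta(0),\eta(x))\,dx=\frac{4\mu_2}{\lambda}+\frac{4\Psi(\lambda)}{\lambda^3}.\tag{3.1}$$

(ii) *For real square integrable $\varphi,\chi$ with compact support,*
$$\operatorname{cov}\Big(\int\varphi\eta,\int\chi\,dB\Big)=\frac1\pi\int\hat\varphi(k)\overline{\hat\chi(k)}\,\tau(k)\,dk .$$

(iii) $ED(0)=2\mu_2$.

To return to the regression model, define for bounded $w$
$$V[w]=\frac{\sigma^2}{2\pi n}\int|\hat K(hk)|^2w(\ell k)\,dk .$$
Put $e_n=n^{-1/3}\log^4n$ if $K$ is continuous, and $e_n=n^{-1/6}h^{1/2}\log^4n$ otherwise. Write $T_n=m_{IS}(0)-m_S(0)$.

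**THEOREM 2.** *Under (1.1)–(1.4), up to errors $O(e_n/(nh))$,*
$$\operatorname{var}m_S(0)=V[1],\quad \operatorname{cov}(m_{IS}(0),m_S(0))=V[\tau],\quad \operatorname{var}m_{IS}(0)=V[s].$$
*Moreover,*
$$ET_n=\tfrac13\mu_2\ell^2m''(0)+o(n^{-2/3})+O\big(\log^3n/(nh)\big).$$

Mammen's constants describe the mean of $T_n$, its variance and its covariance with $m_S(0)$. The next theorem uses his normalisation. It concerns the actual moments and the actual mean squared errors (MSE) at $0$, and its proof does not use his expansions.

**THEOREM 3.** *Assume (1.1)–(1.3) and $h\asymp n^{-1/5}$. Put*
$$c_2=c_3=3c_1=\frac{2^{4/3}}3EZ^2,$$
$$c_4=2^{5/3}\Big(\frac{20}{21}EZ^4-2(EZ^2)^2\Big),\qquad c_5=\frac{2^{14/3}}{21}EZ^4 .$$
*Then $ET_n=c_3\gamma^2m''(0)+o(n^{-2/3})$, and the following hold.*

(i) *If $K$ is continuous, let $A_n=\sigma^2\gamma^2(nh^3)^{-1}\int K'^2$. Then $\operatorname{var}T_n\sim c_1A_n$ and $\operatorname{cov}(T_n,m_S(0))\sim-c_2A_n$. The difference $\mathrm{MSE}(m_{IS})-\mathrm{MSE}(m_{SI})$ equals*
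$$c_2\gamma^2\Big(m''(0)^2h^2\int u^2K(u)\,du-\frac53\,\frac{\sigma^2}{nh^3}\int K'^2\Big)+o(n^{-16/15}).\tag{3.2}$$

(ii) *If $K$ has jumps, let $A_n=\sigma^2\gamma(nh^2)^{-1}\sum\Delta_j^2$. Then $\operatorname{var}T_n\sim c_4A_n$ and $\operatorname{cov}(T_n,m_S(0))\sim-c_5A_n$. Furthermore $c_4<2c_5$, and*
$$\mathrm{MSE}(m_{IS})-\mathrm{MSE}(m_{SI})\sim-(2c_5-c_4)A_n .$$

For the last result let $U(a)$ be the largest minimiser of $S(x)-2ax$, and $\xi_a=U(a)-a$. Let $N_T$ count the jumps of $U$ in $[0,T]$, that is, the linear pieces of $S^c$ with slope in $[0,2T]$.

**THEOREM 4.** *Put $\Theta=\langle(z+3\mu_2)\log\mathrm{Ai}(z)\rangle$. As $T\to\infty$,*
$$\frac1T\operatorname{var}\int_0^TD(x)\,dx\to\frac29\mu_2,\qquad \frac1T\operatorname{var}\int_0^T\xi_a^2\,da\to\frac89\mu_2+\frac43\Theta,$$
$$\frac1T\operatorname{var}N_T\to\frac{44}9\mu_2+\frac{32}3\Theta .$$

## 4. Interpretation of the results

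**REMARK 1.** Let $K$ be continuous and $m''(0)\ne0$. The first order optimal bandwidth is given by
$$h_*^5=\frac{\sigma^2\int K^2}{n\,m''(0)^2(\int u^2K(u)\,du)^2}.$$
If $h/h_*\to\theta$, then by (3.2) it is better to isotonise first when $\theta^5R(K)<5/3$, and to smooth first when $\theta^5R(K)>5/3$. The first order optimal kernel is Epanechnikov's, with $R=2$. So when kernel and bandwidth are both optimal, smoothing first wins.

**REMARK 2.** The proof shows that $\tau$ is the characteristic function of a mixture $K_*$ of triangular densities, with variance $2\mu_2/3$. By Theorem 1(ii), the projection of $\int\varphi\eta$ on the linear functionals of $B$ is $\int(\varphi*K_*)\,dB$. Isotonisation therefore acts as one more kernel smoothing, plus uncorrelated noise. The extra smoothing accounts for both the bias and the shrinkage, which explains $c_2=c_3$. For continuous kernels the noise takes back exactly one sixth of the second order gain in variance.

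**REMARK 3.** After rescaling, the first limit in Theorem 4 is the variance constant for the integrated distance between a cumulative process and its convex minorant. It occurs in the monotonicity test of Groeneboom and Jongbloed (2013), and for $W(x)+x^2$ it equals $EZ^2/9$. The second limit is the constant in the central limit theorem for the $L_2$ error of the Grenander estimator [Kulikov and Lopuhaä (2005)]. The third, multiplied by $2^{1/3}$, is the constant $k_2$ that Groeneboom (2011) estimated by simulation.

**REMARK 4.** We do not treat points with $m'(0)=0$. Nor do we compute the variance of $m_{SI}$ for $h\asymp n^{-1/3}$.

## 5. Some numerical values

Table 1 uses $EZ^2\approx0.26356$ and $EZ^4\approx0.19716$ from Groeneboom and Wellner (2001). Mammen's simulations had 60 observations. His low values for the threshold come mainly from the estimates of $c_3$.

TABLE 1. *The constants*

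| | Theorem 3 | Simulations in Mammen (1991) |
|---|---|---|
| $c_1$ | 0.074 | 0.08–0.11 |
| $c_2$ | 0.221 | 0.15–0.31 |
| $c_3$ | 0.221 | 0.34–0.50 |
| $c_4$ | 0.155 | 0.11–0.14 |
| $c_5$ | 0.238 | 0.16–0.21 |
| $(2c_2-c_1)/c_3$ | $5/3$ | 0.62–1.07 |

Table 2 shows that for the usual kernels a few percent of undersmoothing reverses the preference. For the last kernel, isotonising first wins at $h_*$, although the simulated threshold predicts the opposite.

TABLE 2. *The ratio $h/h_*$ below which isotonising first is better*

| Kernel | $R(K)$ | $(5/(3R))^{1/5}$ |
|---|---|---|
| Epanechnikov, triangle | $2$ | 0.964 |
| quartic | $7/3$ | 0.935 |
| $\frac32(1-\lvert u\rvert)^2$ | $3/2$ | 1.021 |

## 6. Proof of the theorems

**Airy functions.** Put $\psi=1/\mathrm{Ai}$ and $q=v'$. The Airy equation and the Hadamard product give
$$\psi'=v\psi,\qquad q=v^2-z=\sum_j(z-a_j)^{-2},\qquad \psi''=(2q+z)\psi .\tag{6.1}$$
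By the standard asymptotics, $|v(z)|\le C(1+|z|)^{1/2}$ for $\operatorname{Re}z\ge-1$, and
$$|\psi(iy)|\asymp(1+|y|)^{1/4}\exp(-\sqrt2\,|y|^{3/2}/3).$$
Call a smooth function on $i\mathbb R$ *tempered* if it and all its derivatives grow at most polynomially. Then $v$ is tempered and $\psi$ is a Schwartz function on $i\mathbb R$.

For $z\in i\mathbb R$ write $\tilde f(z)=\int e^{zx}f(x)\,dx$, and put $(F,G)=(2\pi i)^{-1}\int_{i\mathbb R}FG\,dz$. Parseval's formula reads
$$\int f_1(-x)f_2(x)\,dx=(\tilde f_1,\tilde f_2).$$
Define the Schwartz function $g$ by $\tilde g=\psi$. For $u>0$ put $J(u)=2u\sum_je^{a_ju}$, so that
$$\int_0^\infty J(u)e^{-zu}du=2q(z).\tag{6.2}$$

**Groeneboom's process.** We use the following results of Groeneboom (1989, Sections 3 and 4), rescaled by $2^{1/3}$; see also Groeneboom (2011).

*The function $g$ is positive, and $(\xi_a)$ is a stationary Markov process with marginal density $g(x)g(-x)$. The process $U$ is a pure jump process with locally finitely many jumps. When $\xi_a=x$, jumps of size $u>0$ occur at rate $J(u)g(x+u)g(x)^{-1}du$.*

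In particular $\langle1\rangle=(\psi,\psi)=1$. Both $\xi_0$ and $\eta(0)/2$ are distributed as $2^{1/3}Z$. Also $0\le D(0)\le-\min S$, so $D(0)$ has all moments.

By (6.1) and (6.2), $\int J(u)g(x+u)\,du=x^2g(x)+g'(x)$. The total jump rate is therefore
$$\rho(x)=x^2+g'(x)/g(x)\ge0 .$$
By the Hadamard product, $\mathrm{Ai}(0)g$ is the density of $v(0)+\sum_j(1-E_j)/|a_j|$, where the $E_j$ are independent standard exponentials [cf. Balabdaoui and Wellner (2014)]. Removing the first summand shows that $(|a_1|+z)\psi$ is the transform of a positive measure. This says that $g'\le|a_1|g$. Hence
$$\rho(x)+|g'(x)/g(x)|\le C(1+x^2).\tag{6.3}$$

The minimisers defining $\xi_0$ and $\xi_a$ become independent when they are restricted to windows of half-width $a/2$. The restriction changes them with probability at most $2P(|\xi_0|\ge a/2)$. Davydov's covariance inequality gives
$$|\operatorname{cov}(f_1(\xi_0),f_2(\xi_a))|\le C\|f_1(\xi_0)\|_4\|f_2(\xi_0)\|_4\,P(|\xi_0|\ge a/2)^{1/2},\tag{6.4}$$
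and the last factor is integrable in $a$. Covariances of complex variables are taken to be bilinear.

**LEMMA 1.** *Let $\lambda\in i\mathbb R$, and let $f_1,f_2$ be polynomially bounded. Suppose that a Schwartz function $\Phi$ on $i\mathbb R$ satisfies*
$$\big[(\partial+v)(\partial-v)-\lambda\big]\Phi=\widetilde{f_2g},\qquad\partial=d/dz .$$
*Then $\lambda(\psi,\Phi)=-Ef_2(\xi_0)$, and*
$$\int_0^\infty e^{\lambda a}\operatorname{cov}(f_1(-\xi_0),f_2(\xi_a))\,da=(\widetilde{f_1g},\Phi)-(\psi,\Phi)\,Ef_1(\xi_0).$$

PROOF. Define $w$ by $\tilde w=\Phi$, and put $f=w/g$. The generator of $\xi$ is
$$\mathcal Lf(x)=-f'(x)+\int_0^\infty J(u)\frac{g(x+u)}{g(x)}\big(f(x+u)-f(x)\big)\,du .$$
The formula for $\rho$ gives
$$g\mathcal Lf=-w'+\int J(u)w(\cdot+u)\,du-x^2w .$$
The transform of the right side is $(z+2q-\partial^2)\Phi$, which equals $-(\partial+v)(\partial-v)\Phi$ by (6.1). Hence $(\mathcal L+\lambda)f=-f_2$.

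Since $w$ is Schwartz, $g$ is bounded and $J$ is integrable, (6.3) shows that $f$, $f'$, $\rho f$ and $g^{-1}\int J(u)|w(\cdot+u)|\,du$ are integrable against $g(x)g(-x)$. So $f(\xi_a)-\int_0^a\mathcal Lf(\xi_b)\,db$ is a martingale. Stationarity gives $E\mathcal Lf(\xi_0)=0$. This is the first assertion, because $Ef(\xi_0)=(\psi,\Phi)$.

Let $f_1$ be bounded, and put $c(a)=\operatorname{cov}(f_1(-\xi_0),f(\xi_a))$. The martingale property yields
$$(e^{\lambda a}c(a))'=-e^{\lambda a}\operatorname{cov}(f_1(-\xi_0),f_2(\xi_a)).$$
Truncating $f$ and using (6.4), we see that $c(a)\to0$. So the integral equals $c(0)$, which Parseval's formula evaluates as stated. For unbounded $f_1$, truncate and pass to the limit by (6.4) and dominated convergence. □

For tempered $F$ put
$$I_F(z)=\int_{-i\infty}^z(F-\langle F\rangle)\psi^2 .$$
The integral over the whole axis vanishes, so $I_F$ can be computed from the nearer end. It follows that $I_F\mathrm{Ai}^2$ grows at most polynomially. Its derivative is $F-\langle F\rangle-2vI_F\mathrm{Ai}^2$. Thus
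$$I_F\,\mathrm{Ai}^2\ \text{ is tempered.}\tag{6.5}$$

**LEMMA 2.** *The functions $s$ and $\tau$ are bounded, and as $k\to0$,*
$$s(k)=1-\tfrac59\mu_2k^2+O(k^4),\qquad\tau(k)=1-\tfrac13\mu_2k^2+O(k^4).\tag{6.6}$$
*Moreover,*
$$\frac1{2\pi}\int\frac{1-s(k)}{k^2}\,dk=2\mu_2^2-\frac4{21}\mu_4,\qquad\frac1{2\pi}\int\frac{1-\tau(k)}{k^2}\,dk=\frac8{21}\mu_4 .\tag{6.7}$$

PROOF. Partial integration gives $\langle F'\rangle=-2\langle vF\rangle$ for tempered $F$. By (6.1), $q'=2vq-1$ and $q''=2q^2+2vq'$. By Parseval's formula, $\mu_2=-(\psi',\psi')=-\langle v^2\rangle$. Put $Q=\langle q^2\rangle$. Successive choices of $F$ give the following.

| $F$ | Consequence |
|---|---|
| $1$, $v$ | $\langle v\rangle=0,\quad\langle q\rangle=2\mu_2$ |
| $q$ | $\langle vq\rangle=1/4,\quad\langle q'\rangle=-1/2$ |
| $q'$ | $\langle q''\rangle=Q,\quad\langle vq'\rangle=-Q/2,\quad\langle v^2q\rangle=-Q/4$ |
| $v^3$ | $\langle v^4\rangle=3Q/8$ |
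| $q^2$ | $\langle vq^2\rangle=-\langle qq'\rangle=2\mu_2/3$ |
| $vq'$, $q''$ | $\langle vq''\rangle=\mu_2,\quad\langle q'''\rangle=-2\mu_2$ |

Also $\mu_4=(\psi'',\psi'')=\langle(q+v^2)^2\rangle=7Q/8$. Now
$$-L_\lambda=\lambda v+\lambda^2q/2+\lambda^3q'/6+\lambda^4q''/24+\cdots .$$
The coefficient of $\lambda^4$ in $\Psi$ is $\frac14(Q-\langle q\rangle^2)+\frac13\langle vq'\rangle$. That of $\lambda^5$ is $\frac1{12}\langle vq''\rangle+\frac16(\langle qq'\rangle-\langle q\rangle\langle q'\rangle)$. We obtain
$$\begin{aligned}\Psi(\lambda)&=-\mu_2\lambda^2+\tfrac14\lambda^3+\big(\tfrac2{21}\mu_4-\mu_2^2\big)\lambda^4+\tfrac5{36}\mu_2\lambda^5+\cdots,\\ \Xi(\lambda)&=2\mu_2\lambda-\tfrac14\lambda^2+\tfrac4{21}\mu_4\lambda^3-\tfrac1{12}\mu_2\lambda^4+\cdots .\end{aligned}\tag{6.8}$$
All Taylor coefficients are real, so (6.6) follows.

Subtracting the constant $\log\mathrm{Ai}(\lambda)$ from $L_\lambda$ does not change $\Psi$. The bound on $v$ therefore gives
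$$|\Psi(\lambda)|+|\Xi(\lambda)|^2\le C(1+|\lambda|),\qquad\operatorname{Re}\lambda\ge0.\tag{6.9}$$
In particular $s$ and $\tau$ are bounded.

If $F$ is analytic on the closed right half-plane and $\lambda F(\lambda)\to A$ at infinity, Cauchy's theorem gives $(2\pi)^{-1}\int_{-M}^MF(ik)\,dk\to A/2$. Apply this to
$$4(\Psi-\Psi_{\le4})/\lambda^5\qquad\text{and}\qquad-4(\Xi-\Xi_{\le3})/\lambda^4,$$
where the subscripts denote Taylor polynomials. Their real parts at $ik$ are $(1-s)/k^2$ and $(1-\tau)/k^2$. By (6.8) and (6.9), the values of $A$ are $4\mu_2^2-8\mu_4/21$ and $16\mu_4/21$. □

**PROOF OF THEOREM 1.** (i) Fix $\lambda\in i\mathbb R\setminus\{0\}$. We apply Lemma 1 with $f_1(x)=f_2(x)=e^{\lambda x}$, so that $\widetilde{f_2g}=\psi_\lambda:=\psi(\cdot+\lambda)$. In the opposite order the two factors give the Airy operator:
$$(\partial-v)(\partial+v)=\partial^2-z .$$
Put $H=(\partial-v)\psi_\lambda$. Suppose that a Schwartz function $G$ solves
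$$(\partial^2-z-\lambda)G=H .\tag{6.10}$$
Then $\Phi=((\partial+v)G-\psi_\lambda)/\lambda$ satisfies the hypothesis of Lemma 1. Partial integration and $(\psi_\lambda,\psi_\lambda)=1$ give
$$(\psi_\lambda,\Phi)=-\big((H,G)+1\big)/\lambda .$$

To solve (6.10), use the variable $y=z+\lambda$ and write $L=L_{-\lambda}$. The equation becomes
$$G''-yG=\big(v(y)-v(y-\lambda)\big)\psi(y)=L'(y)\psi(y).$$
Factor the left side again, now in the variable $y$. For smooth $F$ we have $(\partial+v)(F\,\mathrm{Ai})=F'\mathrm{Ai}$ and $(\partial-v)(F\psi)=F'\psi$. Hence $G=I_L\mathrm{Ai}$ is a solution, and it is Schwartz by (6.5). One more partial integration gives
$$(H,G)=(L',I_L)=-\langle L(L-\langle L\rangle)\rangle=-\Psi(-\lambda).$$
Lemma 1 now yields
$$\int_0^\infty e^{\lambda a}\operatorname{cov}(e^{-\lambda\xi_0},e^{\lambda\xi_a})\,da=\frac{\Psi(-\lambda)-1+(Ee^{\lambda\xi_0})^2}{\lambda}.$$
Take $\lambda=-ik$. The number $Ee^{\lambda\xi_0}$ is real, and negative $a$ contribute the complex conjugate. Therefore
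$$\int_{-\infty}^\infty e^{-ika}\operatorname{cov}(e^{ik\xi_0},e^{-ik\xi_a})\,da=-\frac2k\operatorname{Im}\Psi(ik)=\frac{k^2s(k)}2 .\tag{6.11}$$

For $\varphi\in C_c^\infty$ we have $\int\varphi'(S^c)'=-2\int\varphi(a+\xi_a)\,da$. Write the variance of this as a double integral of covariances, and use stationarity together with
$$\int\varphi(a+x)\varphi(a+y)\,da=\frac1{2\pi}\int|\hat\varphi(k)|^2e^{-ik(y-x)}dk .$$
By (6.4) the integrations may be interchanged, and (6.11) gives
$$\operatorname{var}\int\varphi'\eta=\frac1\pi\int|\hat\varphi(k)|^2k^2s(k)\,dk .$$
So the spectral measure of $\eta$ has density $s/\pi$ away from $0$. It has no atom at $0$, because $\int_0^T\eta=B(T)-D(T)+D(0)$ has variance $O(T)$. This proves the first formula.

By (6.8) and (6.9), the right side of (3.1) is analytic on the closed right half-plane and vanishes at infinity. Its real part at $ik$ is $s(k)$. By Poisson's formula it equals $\pi^{-1}\int\lambda(\lambda^2+k^2)^{-1}s(k)\,dk$ for $\lambda>0$, and this is the left side.

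(ii) Call the jump intervals $(U(a-),U(a))$ *blocks*. By the jump rates and stationarity, the blocks $(y,y+u)$ have intensity $dy\,\nu(du)$, where
$$\nu(du)=J(u)\Big(\int g(-x)g(x+u)\,dx\Big)du=J(u)\langle e^{-zu}\rangle\,du .\tag{6.12}$$

By continuity in $L_2$ we may take $\varphi,\chi\in C_c^\infty$. Let $X(x)=\int_0^x\chi$. The gap $D(x)$ is the supremum, over intervals containing $x$, of $S(x)$ minus the chord of $S$ over the interval. The block $I$ containing $x$ attains it. So the gap of $S+\theta X$ is convex in $\theta$. A subgradient at $0$ is $X(x)-X_I(x)$, where $X_I$ is the chord of $X$ over $I$.

The expected gap is differentiable in $\theta$ by the Cameron–Martin formula. Its derivative must equal the expected subgradient, which gives
$$\operatorname{cov}\Big(D(x),\int\chi\,dB\Big)=2E[X(x)-X_I(x)].$$
Since $\int\varphi\eta=\int\varphi\,dB+\int\varphi'D$, partial integration on each block yields
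$$\operatorname{cov}\Big(\int\varphi\eta,\int\chi\,dB\Big)=2E\sum_I\frac1{|I|}\int_I\varphi\int_I\chi
=\frac1\pi\int\hat\varphi\,\overline{\hat\chi}\int\frac{2(1-\cos ku)}{k^2u}\,\nu(du)\,dk .$$
Integrating (6.2) in $z$ gives
$$\int_0^\infty u^{-1}J(u)(1-e^{-iku})e^{-zu}du=2\big(v(z+ik)-v(z)\big).$$
With (6.12) and $\langle v\rangle=0$, the inner integral above is $\tau(k)$.

(iii) By Brownian scaling, the expected gap of $B(x)+cx^2$ is $c^{-1/3}ED(0)$. The gap is convex in $c$. On a block $(y,y+u)$, a subgradient at $c=1$ is $-(x-y)(y+u-x)$. Hence $\frac13ED(0)=\frac16\int u^3\nu(du)$. By (6.2) and (6.12), $\int u^3\nu(du)=-2\langle q'''\rangle=4\mu_2$. □

**PROOF OF THEOREM 2.** Put $S_n(x)=\int_0^xm+\sigma n^{-1/2}W(x)$ on $[-1-1/n,1]$, extending $m$ as a constant, and let $D_n=S_n-S_n^c$. By Komlós, Major and Tusnády (1976), $W$ can be chosen so that $S_n$ and the partial sum process $n^{-1}\sum_{x_i\le x}Y_i$, recentred at $0$, have a uniform distance with $L_2$ norm $O(n^{-1}\log n)$. Linear interpolation of the partial sums costs at most $\max|Y_i|/n$, which has the same order. Taking convex minorants does not increase uniform distances. Summation by parts therefore gives
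$$m_S(0)=\int K_h\,dS_n,\qquad T_n=\int D_n\,dK_h,\tag{6.13}$$
up to errors with $L_2$ norm $O(\log n/(nh))$.

Let $D_{n,b}$ be the gap of $bx^2/2+\sigma n^{-1/2}W(x)$ on the whole line. With $\ell_b=(2\sigma^2/(nb^2))^{1/3}$, Brownian scaling turns this process into $\frac12b\ell_b^2S(x/\ell_b)$. Theorem 1(iii) gives
$$ED_{n,b}(x)=\mu_2(2\sigma^2/n)^{2/3}b^{-1/3}.\tag{6.14}$$

Put $r=n^{-1/3}\log n$. A superscript $r$ means that the gap at $x$ is computed from the restriction to $[x-r,x+r]$. For $x$ in a small fixed neighbourhood of $0$, put $x_\pm=x\pm r/2$. By (1.2),
$$\int_{x_\pm}^y(m-m(x_\pm))\ge c(y-x_\pm)^2\quad\text{for all }y .$$
The Gaussian maximal inequality on dyadic intervals shows that the minimiser of $S_n(y)-m(x_\pm)y$ lies within $r/2$ of $x_\pm$, except with probability $Ce^{-cnr^3}$. These minimisers are points where $S_n=S_n^c$, one on each side of $x$. So outside that event $D_n(x)=D_n^r(x)$. The same holds for $D_{n,b}$ with $b$ near $m'(0)$. All gaps have bounded moments, so the localisation errors are smaller in $L_2$ than any power of $1/n$.

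Affine functions do not affect gaps. Hence
$$|D_n^r(x)-D_{n,b}^r(x)|\le r^2\sup_{|y-x|\le r}|m'(y)-b| .\tag{6.15}$$

For the mean, take $b=m'(x)$. By (6.14) and (6.15),
$$ED_n(x)=\mu_2(2\sigma^2/n)^{2/3}m'(x)^{-1/3}+O(r^3).$$
Insert this in (6.13) and integrate the main term by parts. Since $K_h$ has variation $O(1/h)$, the formula for $ET_n$ follows.

For the second moments, take $b=m'(0)$ and put $R_n=\int(D_n^r-D_{n,b}^r)\,dK_h$. By (6.15) and (1.4), the integrand is bounded by $Cr^2h\log n$. Its values at points more than $2r$ apart are independent. The measure $|dK_h|\otimes|dK_h|$ gives the set $\{|x-y|\le2r\}$ mass $O(r/h^3)$ if $K$ is continuous, and $O(1/h^2)$ in general. In both cases $\operatorname{var}R_n=O(e_n^2/(nh))$. The errors in (6.13) are no larger.

Thus, up to $L_2$ errors $O(e_n(nh)^{-1/2})$, the centred pair $(m_S(0),m_{IS}(0))$ is a copy of
$$\frac{m'(0)\ell}2\Big(\int K_{h/\ell}\,dB,\ \int K_{h/\ell}\,\eta\Big).$$
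By Theorem 1 its covariance matrix has entries $V[1]$, $V[\tau]$ and $V[s]$. These are $O(1/(nh))$, and the Cauchy–Schwarz inequality completes the proof. □

**PROOF OF THEOREM 3.** The mean of $T_n$ is given by Theorem 2, since $\mu_2\ell^2/3=c_3\gamma^2$. The same theorem gives
$$\operatorname{var}T_n=V[1-2\tau+s],\qquad\operatorname{cov}(T_n,m_S(0))=-V[1-\tau],$$
up to errors $O(e_n/(nh))$, which are $o(A_n)$ in both cases. Let $w$ be $1-2\tau+s$ or $1-\tau$. Then $w(k)/k^2$ is bounded and integrable.

If $K$ is continuous, dominated convergence gives
$$V[w]\sim\frac{\sigma^2\ell^2}{nh^3}\int K'^2\ \lim_{k\to0}\frac{w(k)}{k^2}.$$
By (6.6) the two limits are $\mu_2/9$ and $\mu_2/3$. These yield $c_1$ and $c_2$.

If $K$ has jumps $\Delta_j$ at points $u_j$, then $k^2|\hat K(k)|^2=|\sum_j\Delta_je^{iku_j}+\widehat{K'}(k)|^2$. The Riemann–Lebesgue lemma gives
$$V[w]\sim\frac{\sigma^2\ell}{nh^2}\sum_j\Delta_j^2\ \frac1{2\pi}\int\frac{w(k)}{k^2}\,dk ,$$
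and (6.7) yields $c_4$ and $c_5$. The inequality $c_4<2c_5$ is equivalent to $EZ^4<\frac{21}2(EZ^2)^2$. It holds because $Z$ has a symmetric log-concave density [Balabdaoui and Wellner (2014)], and such densities have kurtosis at most $6$.

The bias of $m_S(0)$ is $\beta_n=\frac12m''(0)h^2\int u^2K(u)\,du+o(h^2)$, and
$$\mathrm{MSE}(m_{IS})-\mathrm{MSE}(m_S)=\operatorname{var}T_n+2\operatorname{cov}(T_n,m_S(0))+2\beta_nET_n+(ET_n)^2 .$$
This proves both comparisons with $m_S$ in place of $m_{SI}$.

It remains to compare $m_{SI}$ with $m_S$. Put $d_n=\log^4n/(nh)$ in case (i) and $d_n=\log^4n/(nh^2)$ in case (ii). Apply Bernstein's inequality on a grid of polynomial size. Outside an event of probability smaller than any power of $1/n$, the centred value of $m_S(x)-m_S(0)$ is, for all $x$, at most
$$\log^2n\,\big(|x|(nh^3)^{-1/2}+|x|^{1/2}(nh^2)^{-1/2}+(nh)^{-1}\big)$$
in absolute value. The middle term is absent in case (i). Also $Em_S=K_h*m+O(1/(nh))$ on $[-1+h,1-h]$. With (1.2) this gives
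$$\operatorname{sign}(x)\big(m_S(x)-m_S(0)\big)\ge c|x|-Cd_n,\qquad|x|\le1-h,$$
while $m_S$ is bounded on the two remaining strips.

So $M(x)=\int_0^xm_S$ satisfies $M(x)\ge m_S(0)x-Cd_n|x|$ on $[-1,1]$. The same bounds give $nM(1/n)\le m_S(0)+Cd_n$. From
$$m_{SI}(0)=\inf_{y>0}\,\sup_{x\le0}\frac{M(y)-M(x)}{y-x}$$
we get $|m_{SI}(0)-m_S(0)|\le Cd_n$. On the exceptional event both estimates are at most $C\max|Y_i|$ in absolute value, so this bound also holds in $L_2$. The two mean squared errors therefore differ by $O(d_nn^{-2/5})=o(A_n)$. □

**PROOF OF THEOREM 4.** Since $\int\varphi'D=\int\varphi\eta-\int\varphi\,dB$, Theorem 1 shows that $D$ has spectral density $(1-2\tau+s)/(\pi k^2)$ away from $0$. Localising as in the proof of Theorem 2 gives $\operatorname{cov}(D(0),D(x))\to0$, so there is no atom at $0$. The first limit follows from (6.6) and Fejér's theorem.

For the other two, let $f(x)=x^2$ or $f=\rho$. Then $\widetilde{fg}=F\psi$, with $F=2q+z$ or $F=2q$, and $Ef(\xi_0)=\langle F\rangle$. Put $\Phi=\psi\int_0^zI_F\mathrm{Ai}^2$. By (6.5) this is a Schwartz function, and
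$$(\partial+v)(\partial-v)\Phi=(F-\langle F\rangle)\psi .$$
Lemma 1, with $\lambda=0$ and $f_1=f_2=f-\langle F\rangle$, gives after partial integration
$$\Gamma_f:=\int_0^\infty\operatorname{cov}(f(-\xi_0),f(\xi_a))\,da=-(I_F^2,\mathrm{Ai}^2).$$

Since $(v\psi^2)'=(3q+2z)\psi^2$, we have $I_F=\frac23v\psi^2+\beta I_z$. Here $\beta=-1/3$ in the first case and $\beta=-4/3$ in the second. Note that $\langle z\rangle=\langle v^2-q\rangle=-3\mu_2$, and put $\zeta=z+3\mu_2$. We use the identities
$$v=-(\log\mathrm{Ai})',\qquad\mathrm{Ai}^2=-(q\,\mathrm{Ai}^2)',\qquad q\zeta=(v\zeta+\log\mathrm{Ai})' .$$
Partial integration gives $(v,I_z)=\Theta$ and
$$(I_z^2,\mathrm{Ai}^2)=2(q\zeta,I_z)=-2\langle v\zeta^2\rangle-2\Theta=-2\Theta,$$
because $\langle v\zeta^2\rangle=-\langle\zeta\rangle=0$. Therefore
$$\Gamma_f=\tfrac49\mu_2+\big(2\beta^2-\tfrac43\beta\big)\Theta .$$
The second limit is $2\Gamma_f$ with $\beta=-1/3$.

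Finally, jumps of $\xi$ that end at $y$ have intensity $g(y)g(-y)\rho(-y)\,dy$. By the Markov property, pairs of jumps at distance $a$ have intensity $E\rho(-\xi_0)\rho(\xi_a)$. The mean jump rate is $\langle2q\rangle=4\mu_2$. Hence $T^{-1}\operatorname{var}N_T\to4\mu_2+2\Gamma_\rho$, which is the third limit. □

## REFERENCES

Anevski, D. and Hössjer, O. (2006). A general asymptotic scheme for inference under order restrictions. *Ann. Statist.* **34** 1874–1930.

Balabdaoui, F. and Wellner, J. A. (2014). Chernoff's density is log-concave. *Bernoulli* **20** 231–244.

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* **47** 720–757.

Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2020). The bias of isotonic regression. *Electron. J. Stat.* **14** 801–834.

Deift, P. A. (1978). Applications of a commutation formula. *Duke Math. J.* **45** 267–310.

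Durot, C. and Lopuhaä, H. P. (2014). A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electron. J. Stat.* **8** 2479–2513.

Frachebourg, L. and Martin, Ph. A. (2000). Exact statistical properties of the Burgers equation. *J. Fluid Mech.* **417** 323–349.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81** 79–109.

Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.* **16** 2334–2358.

Groeneboom, P. and Jongbloed, G. (2013). Testing monotonicity of a hazard: asymptotic distribution theory. *Bernoulli* **19** 1965–1999.

Groeneboom, P. and Wellner, J. A. (2001). Computing Chernoff's distribution. *J. Comput. Graph. Statist.* **10** 388–400.

Janson, S. (2013). Moments of the location of the maximum of Brownian motion with parabolic drift. *Electron. Commun. Probab.* **18**, no. 15.

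Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34** 33–58.

Kulikov, V. N. and Lopuhaä, H. P. (2005). Asymptotic normality of the $L_k$-error of the Grenander estimator. *Ann. Statist.* **33** 2228–2255.

Le Doussal, P. (2010). Exact results and open questions in first principle functional RG. *Ann. Physics* **325** 49–150.

Lopuhaä, H. P. and Musta, E. (2019). Central limit theorems for the $L_p$-error of smooth isotonic estimators. *Electron. J. Stat.* **13** 1031–1098.

Mammen, E. (1991). Estimating a smooth monotone regression function. *Ann. Statist.* **19** 724–740.

Menon, G. and Srinivasan, R. (2010). Kinetic theory and Lax equations for shock clustering and Burgers turbulence. *J. Stat. Phys.* **140** 1195–1223.

Mukerjee, H. (1988). Monotone nonparametric regression. *Ann. Statist.* **16** 741–750.

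Valageas, P. (2009). Some statistical properties of the Burgers equation with white-noise initial velocity. *J. Stat. Phys.* **137** 729–764.

van der Vaart, A. W. and van der Laan, M. J. (2003). Smooth estimation of a monotone density. *Statistics* **37** 189–203.
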